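# Superposition and Dirty Paper Coding Can Be Suboptimal for the Three-Receiver Vector Gaussian Broadcast Channel with a Common Message: A Classification of Message Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Superposing a common message on dirty paper coding achieves the capacity region of the two-receiver vector Gaussian broadcast channel. It is shown that this can fail with three receivers. On an explicit real channel with two transmit antennas and three single-antenna receivers, at every sufficiently small power, an achievable pair of common and private rates lies outside the general rate-splitting, superposition and binning inner bound of Romero and Varanasi. This holds for that bound over one channel use with arbitrary auxiliary random variables, and over any number of uses with Gaussian ones.

This is the main step in a classification. The bound is tight on every vector Gaussian broadcast channel if and only if there is one message, all messages are private, or there are at most two receivers.

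Achievability is based on cloud centers that select the covariance of their satellite codewords, followed by a random rotation. The same technique gives the capacity region of parallel Gaussian channels with two nested messages and any number of receivers, when each receiver that wants both messages hears a single subchannel.

## I. Introduction

A transmitter with several antennas often has both shared and individual data to deliver. Shared data should reach all of its receivers, while individual data should disturb as few as possible.

The vector Gaussian broadcast channel (BC) with general message sets models this conflict. Romero and Varanasi [1] gave one inner bound for all message sets, which combines rate-splitting, superposition coding and Marton's binning [2]. We ask for which message sets it is the capacity region of every vector Gaussian BC.

Three positive answers are known. A single message requires only a Gaussian codebook. For private messages, Weingarten, Steinberg and Shamai [3] proved that dirty paper coding is optimal. For two receivers, Geng and Nair [5] proved the optimality of the scheme in [4], which superposes a common message on dirty paper coding. To our knowledge, it has remained open whether that scheme, or any refinement of it within [1], is optimal for common and private messages with three or more receivers. Capacity results for such message sets assume additional structure, such as degradedness [6]–[9].

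For discrete channels, single-letter superposition coding and Marton coding can be suboptimal [10]–[12]. For Gaussian channels, non-Gaussian signaling has been used for compound channels with larger groups of receivers [13], [14], for fading and interference channels [15], and for diamond networks [16]. These results do not decide the three-receiver question.

Here, we answer that question in the negative (Theorem 2), with one common message, one private message and two transmit antennas. A second example (Theorem 3) covers every message set in which some message is intended for several, but not all, receivers. Together they show that the three known positive answers are the only ones (Theorem 4). The second example comes from a class of parallel channels whose capacity region we determine (Theorem 1).

In Gaussian superposition coding, a cloud center fixes the mean of its satellite codewords. In our scheme it also fixes their covariance, so that this choice carries common information. Conveying information through a subspace is familiar from unitary space-time modulation [17]. A mixture of covariances normally lowers the output entropies, but a random rotation across many channel uses removes that loss.

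We do not determine the capacity region for three receivers with common and private messages. Theorem 2 proves a strict gap at low power without estimating its size.

## II. Preliminaries

### A. The Vector Gaussian Broadcast Channel

The channel has input $X\in\mathbb R^d$, average power constraint $P$, and outputs
$$Y_j=H_jX+Z_j,\qquad j\in[1{:}K],$$
where $Z_j$ is standard Gaussian noise, independent across uses. Write $A_j=H_j^TH_j$.

For each $S$ in the message index set $\mathsf E$, an independent message $M_S$ of rate $R_S$ is intended for the receivers in $S$. Every receiver wants at least one message. The capacity region, for vanishing average error probability, is $\mathcal C$.

### B. Notation

Logarithms are natural, and $|\cdot|$ is the Euclidean or Frobenius norm. Let
$$C(x)=\tfrac12\log(1+x),\qquad \psi_t(x)=C\big(t(e^{2x}-1)\big),\quad 0\le t\le1 .$$
The function $\psi_t$ is nondecreasing and convex, and strictly convex for $0<t<1$.

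An $n$-letter input is a random $d\times n$ matrix $X$. Put $\Sigma=\mathbb E XX^T/n$ and $\|X\|^2=\operatorname{tr}\Sigma$. Auxiliary random variables take values in standard Borel spaces and, jointly with $X$, are independent of the noise. For $A=H^TH$, define
$$i(A|U)=\tfrac1n I(X;HX+Z\mid U),\qquad \Gamma(A,\Sigma)=\tfrac12\log\det(I+A\Sigma).$$
We write $i(A)$ when $U$ is constant, and $\Gamma_j(\Sigma)=\Gamma(A_j,\Sigma)$. In covariances and quadratic forms, $X$ is read as a vector and $A$ as $A\otimes I_n$.

**Lemma 1.**

1. The function $i(\cdot|U)$ is nondecreasing, subadditive and concave on positive semidefinite matrices. Further conditioning cannot increase it, and $i(A)\le\Gamma(A,\Sigma)\le\frac12\operatorname{tr}A\Sigma$.
2. Replacing $X$ by $X'$ changes $i(A|U)$ by at most $\|A\|_{\rm op}\max\{\|X\|,\|X'\|\}\,\|X-X'\|$.
3. If $A$ has rank one and $0\le t\le1$, then $i(tA|U)\ge\psi_t(i(A|U))$.
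4. Fix $n$. Suppose that, along a sequence $X_k$, we have $\Sigma_k\to\Sigma$ and $\Gamma(A,\Sigma_k)-i(A)\to0$. Then $HX_k$ can be coupled to a matrix with i.i.d. $\mathcal N(0,H\Sigma H^T)$ columns so that their mean-square distance tends to zero.

*Proof.* Let $\Phi=\operatorname{Cov}(X\mid U,HX+Z)$. For inputs with finite fourth moments, the first two derivatives of $i(\cdot|U)$ in a symmetric direction $\Delta$ are [18]–[20]
$$\frac1{2n}\mathbb E\operatorname{tr}(\Delta\Phi)\qquad\text{and}\qquad-\frac1{2n}\mathbb E\operatorname{tr}\big[(\Delta\Phi)^2\big].\tag{1}$$
The first formula needs only second moments.

Apply it to the stacked input $(X,X'-X)$. The derivative along $X_\tau=X+\tau(X'-X)$ is
$$n^{-1}\mathbb E\operatorname{tr}\big[A\operatorname{Cov}(X_\tau,X'-X\mid U,HX_\tau+Z)\big].$$
The Cauchy–Schwarz inequality gives 2).

Concavity follows from (1), and extends to finite second moments by truncation and 2). Subadditivity holds because $A+B$ describes two observations that are independent given $X$. The rest of 1) is standard.

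For 3), apply the $n$-dimensional entropy power inequality, given $U=u$, to the output and independent Gaussian noise of variance $1/t-1$. Then average over $u$ using the convexity of $\psi_t$.

For 4), $n(\Gamma(A,\Sigma_k)-i(A))$ is the divergence of the output from the i.i.d. centered Gaussian law with the same per-letter second moments. Pinsker's inequality and characteristic functions give weak convergence of $HX_k$. Its second moment also converges, which gives the coupling. ∎

### C. The General Inner Bound

Following [1], choose $\mathsf F\supseteq\mathsf E$ and an order on $\mathsf F$ in which $S\le S'$ only if $S\subseteq S'$. Each $\mathsf W_j=\{S\in\mathsf F:j\in S\}$ is then an up-set. Split each $M_S$ among indices $S'\supseteq S$ in $\mathsf F$, and let $\hat R_{S'}$ be the total rate carried by $S'$.

Choose a finite time-sharing variable $Q$, auxiliaries $U_{\mathsf F}$, and an $n$-letter input $X$ that is a function of them, with $\|X\|^2\le P$. For an up-set $\mathsf G$, let $\gamma(\mathsf G)$ be the divergence, conditioned on $Q$, of the law of $U_{\mathsf G}$ from
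$$\prod_{S\in\mathsf G}p\big(u_S\mid (u_{S'})_{S'>S},q\big).$$
For codebook rates $\tilde R_S\ge0$, put $\rho(\mathsf G)=n\sum_{S\in\mathsf G}\tilde R_S-\gamma(\mathsf G)$. The covering and packing conditions are
$$\rho(\mathsf G)\ge n\sum_{S\in\mathsf G}\hat R_S,\tag{2}$$
$$\rho(\mathsf W_j)-\rho(\mathsf G)\le I(U_{\mathsf W_j};Y_j\mid U_{\mathsf G},Q).\tag{3}$$
We impose (2) for all up-sets. We impose (3) for those up-sets $\mathsf G\subseteq\mathsf W_j$ for which $\mathsf W_j\setminus\mathsf G$ carries a positive-rate part of a message wanted by receiver $j$.

**Definition 1.** The region $\mathcal R_n$ is the closure of the set of rates satisfying these conditions for some choice of the above. The region $\mathcal G_n$ is defined in the same way, with $(U_{\mathsf F},X)$ jointly Gaussian given $Q$. The region $\mathcal G_\infty$ is the closure of $\bigcup_n\mathcal G_n$. A region is *tight* on a channel if it contains $\mathcal C$.

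Since $\gamma$ is nondecreasing on up-sets, $\mathcal R_1$ contains the regions of Theorems 1 and 3 of [1]. It also allows non-unique decoding. The region of dirty paper coding with a superposed common message lies in $\mathcal G_1$.

**Lemma 2.** Let $S,T\in\mathsf E$ be distinct, and suppose (2)–(3) hold with $R_T=R_0>0$ and $R_S=R_1>0$. Put $U=U_{\mathsf W_3}$ and $V=U_{\mathsf W_2\cup\mathsf W_3}$. If $3\in T$, then
$$nR_0\le I(U;Y_3|Q),\tag{4}$$
$$n(R_0+R_1)\le I(U;Y_3|Q)+I(X;Y_j|U,Q),\qquad j\in S.\tag{5}$$
If $1\in S$ and $\{1,2,3\}\subseteq T$, then also
$$n(2R_0+R_1)\le I(U;Y_3|Q)+I(V;Y_2|Q)+I(X;Y_1|V,Q),\tag{6}$$
$$n(R_0+R_1)\le I(X;Y_1|Q).\tag{7}$$

*Proof.* We suppress $Q$. For up-sets $\mathsf G,\mathsf G'$, the chain rule gives
$$\rho(\mathsf G\cup\mathsf G')+\rho(\mathsf G\cap\mathsf G')=\rho(\mathsf G)+\rho(\mathsf G')-I(U_{\mathsf G};U_{\mathsf G'}|U_{\mathsf G\cap\mathsf G'}).\tag{8}$$
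Suppose $j\in S$ and the up-set $\mathsf G$ carries all of $M_T$. We claim that
$$n(R_0+R_1)\le\rho(\mathsf G)+I(X;Y_j|U_{\mathsf G}).\tag{9}$$
If $\mathsf G$ also carries all of $M_S$, this follows from (2). Otherwise, let $\mathsf B=\mathsf G\cap\mathsf W_j$. By (2), (8) and (3),
$$\begin{aligned}n(R_0+R_1)&\le\rho(\mathsf G\cup\mathsf W_j)\\&\le\rho(\mathsf G)+I(U_{\mathsf W_j};Y_j|U_{\mathsf B})-I(U_{\mathsf W_j};U_{\mathsf G}|U_{\mathsf B})\\&\le\rho(\mathsf G)+I(U_{\mathsf W_j};Y_j|U_{\mathsf G}),\end{aligned}$$
which implies (9).

For $j\in T$, (3) with $\mathsf G=\emptyset$ gives $\rho(\mathsf W_j)\le I(U_{\mathsf W_j};Y_j)$. With (2), this proves (4) and (7). Taking $\mathsf G=\mathsf W_3$ in (9) proves (5). For (6), take $\mathsf G=\mathsf W_2\cup\mathsf W_3$ in (9), add $nR_0\le\rho(\mathsf W_2\cap\mathsf W_3)$, and use (8). ∎

## III. Rotation-Based Inner Bound

The next lemma makes all unconditional output entropies asymptotically maximal while preserving the conditional ones.

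**Lemma 3.** Let $X$ be an $n$-letter input with second-moment matrix $\Sigma$, and let $U$ be a function of $V$. There are $Nn$-letter triples $(U',V',X')$, with $U'$ a function of $V'$ and with the same $\Sigma$, such that for every $A$,
$$i_{X'}(A|U')=i_X(A|U),\qquad i_{X'}(A|V')=i_X(A|V),\qquad \lim_{N\to\infty}i_{X'}(A)=\Gamma(A,\Sigma).$$

*Proof.* Concatenate $N$ independent copies to form $(\mathbf U,\mathbf V,\mathbf X)$. Let $O$ be an independent, uniformly distributed orthogonal matrix of size $Nn\ge d$. Set
$$X'=\mathbf XO,\qquad U'=(\mathbf U,O),\qquad V'=(\mathbf V,O).$$
Rotation invariance of the noise gives the two equalities.

By polar decomposition, $X'=(\mathbf X\mathbf X^T)^{1/2}\Theta$, where $\Theta$ is uniform among matrices with orthonormal rows and is independent of $\mathbf X$. Let $W$ be an independent standard $d\times d$ Wishart matrix with $Nn$ degrees of freedom. Then $X''=\Sigma^{1/2}W^{1/2}\Theta$ has i.i.d. $\mathcal N(0,\Sigma)$ columns. The law of large numbers in $L^1$ gives
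$$\|X'-X''\|^2=\mathbb E\left|\left(\frac{\mathbf X\mathbf X^T}{Nn}\right)^{1/2}-\Sigma^{1/2}\left(\frac W{Nn}\right)^{1/2}\right|^2\to0.$$
Now apply Lemma 1.2. ∎

Superposition coding applies to these blocks by the usual quantization argument [21, Sec. 3.4]. In its rate constraints, the per-letter term $I(U;Y_j)/n$ may therefore be replaced by $\Gamma_j(\Sigma)-i(A_j|U)$. The same holds for $V$, and $I(X;Y_j)/n$ may be replaced by $\Gamma_j(\Sigma)$.

### A. Specialization to Parallel Channels

Let $\mathsf E=\{S,[1{:}K]\}$, with rates $R_1$ and $R_0$ respectively, and let $A_j=\operatorname{diag}(s_{j1},\dots,s_{jd})$. Suppose each receiver in $S$ has exactly one nonzero gain. The other receivers have arbitrary gains.

Let $\mathcal L$ be the set of subchannels heard by receivers in $S$. For $l\in\mathcal L$, let $s_l$ be the smallest nonzero $s_{jl}$ with $j\in S$. Define $t_j=\sum_{l\in\mathcal L}s_{jl}/s_l$.

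**Theorem 1.** For these channels, $\mathcal C$ consists of the non-negative pairs for which
$$R_0+\psi_{\min\{t_j,1\}}(R_1)\le\sum_{l=1}^dC(s_{jl}p_l)\qquad\text{for all }j\in[1{:}K],\tag{10}$$
for some $p_l\ge0$ with $\sum_lp_l\le P$.

*Proof.* For the converse, let $p_l$ be the average power of a code on subchannel $l$, let $U$ be the common message, and let $\Pi_l$ be the projection onto coordinate $l$. Fano's inequality gives
$$R_0\le\sum_lC(s_{jl}p_l)-i(A_j|U)+o(1),\qquad R_1\le i(s_l\Pi_l|U)+o(1)\quad(l\in\mathcal L).$$
If $t_j=0$, this proves (10). Otherwise put $t=\min\{t_j,1\}$ and $\theta_l=s_{jl}/(s_lt_j)$. These weights sum to one over $\mathcal L$, and $A_j\succeq\sum_l\theta_l\,ts_l\Pi_l$. By Lemmas 1.1 and 1.3,
$$i(A_j|U)\ge\sum_{l\in\mathcal L}\theta_l\,i(ts_l\Pi_l|U)\ge\psi_t(R_1)-o(1).$$

For achievability, let $\eta=e^{2R_1}-1$. Put $q_l=\eta/s_l$ on $\mathcal L$ and $q_l=0$ elsewhere. Every $j\in S$ has $t_j\ge1$, so (10) implies $q_l\le p_l$. Take
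$$X_l=X_l^0+\sigma_l\sqrt{q_l}\,\xi,\qquad U=(X^0,\sigma),$$
where $X_l^0\sim\mathcal N(0,p_l-q_l)$, $\xi\sim\mathcal N(0,1)$ and the uniform signs $\sigma_l$ are all independent. Then $\Sigma=\operatorname{diag}(p_l)$ and $i(A_j|U)=C(t_j\eta)$.

Use superposition coding with Lemma 3. A receiver with $t_j<1$ decodes the cloud center, which requires $R_0\le\Gamma_j(\Sigma)-C(t_j\eta)$. A receiver with $t_j\ge1$ decodes both messages, which requires $R_1\le C(t_j\eta)$ and $R_0+R_1\le\Gamma_j(\Sigma)$. All of these conditions hold under (10). ∎

## IV. Examples of Rate Regions for Three-Receiver BCs

In this section, $(R_0,R_1)$ denotes the rate vector with $R_T=R_0$, $R_S=R_1$ and all other rates zero. Any receiver beyond the third is given the channel of receiver 1, which decodes both messages in our schemes.

### A. A Common Message and a Private Message

**Theorem 2.** Let $K\ge3$, and let $\mathsf E$ contain $S=\{1\}$ and $T=[1{:}K]$.

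1. Consider the channel with two transmit antennas given by
$$Y_1=X_1+Z_1,\qquad Y_2=\frac{X_1+8X_2}{3}+Z_2,\qquad Y_3=\frac{8X_1-X_2}{\sqrt{69}}+Z_3.$$
For every sufficiently small $P>0$, some achievable pair $(R_0,R_1)$ lies in neither $\mathcal R_1$ nor $\mathcal G_\infty$.
2. For each $n$, there is a channel with three transmit antennas on which some achievable pair lies outside $\mathcal R_n$.

*Proof.* See Appendix A. ∎

In particular, superposition with dirty paper coding does not achieve the capacity region of this channel for $\mathsf E=\{1,2,3,123\}$.

The scheme splits the private message between two beams, one of which receiver 2 can resolve. The cloud center chooses which beam is active in each direction of signal space. To second order in $P$, the information that this choice gives receiver 3 outweighs its cost to receiver 1.

### B. A Message for Two of the Three Receivers

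**Theorem 3.** Let $\mathsf E$ contain $S$ and $T$ with $1,2\in S$ and $3\in T\setminus S$. Consider the channel with
$$A_1=\operatorname{diag}(8,0),\qquad A_2=\operatorname{diag}(0,8),\qquad A_3=I,\qquad P=\tfrac12 .$$
The pair
$$R_0=2C(\tfrac14)-C(\tfrac25),\qquad R_1=C(\tfrac85)$$
is achievable, but lies in no $\mathcal R_n$ and not in $\mathcal G_\infty$.

*Proof.* Apply Theorem 1 with receivers 1 and 2 decoding both messages and $p_1=p_2=1/4$. We have $t_3=1/4$, so (10) holds with equality at receiver 3. It holds at receivers 1 and 2 because $e^{2(R_0+R_1)}=325/112<3$. The two exclusions are proved in Appendix B. ∎

## V. General Message Sets

**Theorem 4.** For a message index set $\mathsf E$ whose members have union $[1{:}K]$, the following are equivalent.

1. $|\mathsf E|=1$, or every member of $\mathsf E$ is a singleton, or $K\le2$.
2. $\mathcal G_1$ is tight on every vector Gaussian BC.
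3. $\mathcal G_\infty$ is tight on every vector Gaussian BC.
4. For some $n$, $\mathcal R_n$ is tight on every vector Gaussian BC.

If 1) fails, there is a channel with two transmit antennas on which neither $\mathcal R_1$ nor $\mathcal G_\infty$ is tight.

*Proof.* Assume 1). For one message, take $U_{[1:K]}=X$ Gaussian. For private messages, $\mathcal C$ is the convex hull of the dirty paper regions [3]. These are Gaussian choices in (2)–(3) with $\mathsf F=\mathsf E$. For $K=2$, $\mathcal C$ is the convex hull of the two dirty paper regions with a superposed Gaussian common layer [5]. These are Gaussian choices with $\mathsf F=\{1,2,12\}$ ordered by inclusion. Thus 1) implies 2), which implies 3) and 4).

Suppose 1) fails. If some $S\in\mathsf E$ has $1<|S|<K$, relabel the receivers so that $1,2\in S$ and $3\notin S$. Receiver 3 wants some message $M_T$, so Theorem 3 applies. Otherwise every member of $\mathsf E$ is a singleton or $[1{:}K]$. Both kinds occur and $K\ge3$, so Theorem 2 applies. In either case 3) and 4) fail, and the last assertion follows. ∎

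In the positive cases $\gamma(\mathsf W_j)=0$ and all packing conditions hold. The classification therefore also holds for the inner bound exactly as stated in [1], with time-sharing.

When 1) fails, take $\ell$ parallel copies of the example with power $\ell P$. The achievable pair is multiplied by $\ell$, while the new $\mathcal G_\infty$ lies within $\ell$ times the old one. The loss of Gaussian signaling can thus grow linearly with the number of antennas.

## VI. Conclusion

On the vector Gaussian BC, rate-splitting, superposition coding and binning are always optimal for exactly the three families of message sets where this was already known. One common message and one private message for three single-antenna receivers suffice to make the single-letter bound suboptimal. Letting cloud centers choose covariances, and then rotating, gives higher rates and achieves capacity on a class of parallel channels. The capacity region for three receivers with common and private messages remains open.

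## Appendix A: Proof of Theorem 2

We prove both parts together. For part 1, let $\nu=0$ and $n=1$, and delete the third coordinate of every input vector below. For part 2, let $\nu=1$ and fix $n$. Put
$$h_1=(1,0,0),\qquad h_2=\tfrac13(1,8,0),\qquad h_3=\tfrac1{\sqrt{69}}(8,-1,\nu),$$
$$m=65+\nu,\qquad\lambda=69/m>1,\qquad P=(3+8\lambda)\epsilon .$$
Let $A_j=h_jh_j^T$, except that $\nu\epsilon^2I$ is added to $A_3$. By subadditivity, this addition changes each information quantity by $O(\epsilon^3)$. It is needed only in Step 5, and we omit it from the expansions. Asymptotic notation refers to $\epsilon\to0$.

The matrices
$$N_a=I-A_1,\qquad N_b=I-\tfrac78A_1-\tfrac18A_2,\qquad N_c=I-\lambda A_3-\tfrac18A_2$$
are positive semidefinite. Their kernels are spanned, respectively, by
$$a=(1,0,0),\qquad b=(1,1,0),\qquad c=(8,-1,\nu).$$
Indeed, $x^TN_bx=(x_1-x_2)^2/9+x_3^2$. Also, $\lambda A_3$ is the projection onto $c$, while $h_2\perp c$ and $|h_2|^2/8<1$. We will use the following values.

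| $x$ | $x^Tx$ | $(h_1^Tx)^2$ | $(h_2^Tx)^2$ | $(h_3^Tx)^2$ |
|---|---|---|---|---|
| $a$ | $1$ | $1$ | $1/9$ | $64/69$ |
| $b$ | $2$ | $1$ | $9$ | $49/69$ |
| $c$ | $m$ | $64$ | $0$ | $m^2/69$ |

A *triple* is $(U,V,X)$, where $X$ is an $n$-letter input and $U$ is a function of $V$. Associate with it the vector $g\in\mathbb R^4$ given by
$$\begin{aligned}g_1&=\Gamma_3(\Sigma)-i(A_3|U),& g_2&=i(A_1|U),\\ g_3&=\Gamma_2(\Sigma)-i(A_2|V)+i(A_1|V),\qquad& g_4&=\Gamma_1(\Sigma).\end{aligned}$$
Let $\mathcal A$ be the closure of the set of vectors dominated coordinatewise by such a $g$ with $\operatorname{tr}\Sigma\le P$. It is convex, because a mixing variable can be included in $U$ and each $\Gamma_j$ is concave. Finally, let
$$L(g)=\lambda g_1+\tfrac78g_2+\tfrac18g_3,\qquad J(R)=(R_0,R_1,R_0+R_1,R_0+R_1).$$
Put $J_0=(8,2,10,10)$, so that $L(J_0)=P/\epsilon$.

### Step 1: A first-order bound

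We show that
$$L(g)\le P/2+O(\epsilon^3)\qquad\text{for all }g\in\mathcal A.\tag{11}$$
Let $N_0$ be the matrix of the form $\frac89(x_1-x_2)^2$. Then $A_2+N_0$ has the form $x_1^2+8x_2^2$, so it dominates $A_1$. By Lemma 1.1,
$$i(A_1|V)-i(A_2|V)\le i(N_0|V)\le i(N_0|U).$$
Moreover, $\frac78A_1+\frac18N_0\preceq I-\frac18A_2=\lambda A_3+N_c$. Concavity, subadditivity and $\lambda>1$ give
$$\tfrac78i(A_1|U)+\tfrac18i(N_0|U)\le\lambda\,i(A_3|U)+\tfrac12\operatorname{tr}N_c\Sigma .$$
Hence $L(g)\le\lambda\Gamma_3+\frac18\Gamma_2+\frac12\operatorname{tr}N_c\Sigma\le\frac12\operatorname{tr}\Sigma$, which proves (11).

### Step 2: A second-order expansion

Consider triples for which each moment of $\bar X=X/\sqrt\epsilon$ is bounded independently of $\epsilon$. Let $\Phi_U=\operatorname{Cov}(\bar X|U)$. Uniformly over such triples,
$$i(A|U)=\frac\epsilon{2n}\mathbb E\operatorname{tr}(A\Phi_U)-\frac{\epsilon^2}{4n}\mathbb E\operatorname{tr}\big[(A\Phi_U)^2\big]+o(\epsilon^2).\tag{12}$$
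This is a conditional form of the familiar low-power expansion [22].

To verify uniformity, put $Y_s=\sqrt sH\bar X+Z$. By (1), it suffices that $\operatorname{Cov}(\bar X|U,Y_s)\to\Phi_U$ in $L^2$, uniformly, as $s\to0$. Since $I(\bar X;Y_s|U)=O(s)$, the Pinsker and Cauchy–Schwarz inequalities give
$$\mathbb E\big|\mathbb E[f(\bar X)|U,Y_s]-\mathbb E[f(\bar X)|U]\big|=O(s^{1/4})$$
for every fixed polynomial $f$. The moment bounds upgrade this to convergence in every $L^p$, as required.

Decompose $\bar X$ into the martingale differences
$$\bar X_c=\mathbb E[\bar X|U],\qquad\bar X_b=\mathbb E[\bar X|V]-\bar X_c,\qquad\bar X_a=\bar X-\mathbb E[\bar X|V].$$
With $\bar\Sigma=\Sigma/\epsilon$, (12) gives
$$L(g)=\tfrac12\operatorname{tr}\Sigma-\frac\epsilon{2n}\sum_{e\in\{a,b,c\}}\mathbb E\,\bar X_e^TN_e\bar X_e+\frac{\epsilon^2}4\,\Xi+o(\epsilon^2),\tag{13}$$
where
$$\begin{aligned}\Xi={}&-\operatorname{tr}\big[\lambda(A_3\bar\Sigma)^2+\tfrac18(A_2\bar\Sigma)^2\big]\\&+\tfrac1n\mathbb E\operatorname{tr}\big[\lambda(A_3\Phi_U)^2-\tfrac78(A_1\Phi_U)^2-\tfrac18(A_1\Phi_V)^2+\tfrac18(A_2\Phi_V)^2\big].\end{aligned}$$

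Call the triple *aligned* if $\bar X_e=e\,\xi_e^T$ for $e=a,b,c$, with random vectors $\xi_e\in\mathbb R^n$. Put $p_e=\mathbb E|\xi_e|^2/n$. An aligned triple has power $\epsilon(p_a+2p_b+mp_c)$ and satisfies $2g/\epsilon=f(p)+o(1)$, where
$$f(p)=\Big(\tfrac{m^2}{69}p_c,\ \ p_a+p_b,\ \ p_a+9p_b,\ \ p_a+p_b+64p_c\Big).$$
Note that $L(f(p))=p_a+2p_b+mp_c$. The first three coordinates of $f(p)$ equal those of $J_0$ exactly when
$$p=p^0=(1,1,552/m^2).$$
At that point $f_4(p^0)>10$, because $m^2<64\cdot69$.

Consider an aligned triple with $p=p^0$, and let $B_e=\mathbb E[\xi_e\xi_e^T|U]$. The first line of $\Xi$ is then a constant $\Xi_0$. By the table and Jensen's inequality, the two terms in $\Phi_V$ contribute
$$-\tfrac{10}{81n}\,\mathbb E\big|\mathbb E[\xi_a\xi_a^T|V]\big|^2\le-\tfrac{10}{81n}\,\mathbb E|B_a|^2 .$$
Thus $\Xi\le\Xi_0+n^{-1}\mathbb E\operatorname{tr}q(B_a,B_b)$, where
$$q(x,y)=\frac{(64x+49y)^2}{69m}-\frac78(x+y)^2-\frac{10}{81}x^2=-\alpha^2x^2-2\zeta xy-\beta^2y^2 .$$
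For $m=65$ and $m=66$, the numbers $\alpha^2,\beta^2,\zeta$ are positive, and
$$\zeta^2-\alpha^2\beta^2=\frac{35}{324}\Big(\frac{9133}{138m}-1\Big)>0 .$$
Take $\alpha,\beta>0$, and put $\kappa=2(\zeta-\alpha\beta)>0$ and $\Xi^*=\Xi_0-(\alpha+\beta)^2$. Completing the square gives
$$\Xi\le\Xi^*-\delta,\qquad\delta=\frac1n\mathbb E\Big[\big|\alpha B_a+\beta B_b-(\alpha+\beta)I\big|^2+\kappa\operatorname{tr}(B_aB_b)\Big]\ge0.\tag{14}$$
These conclusions hold up to $o(1)$ if $p\to p^0$ and alignment holds up to $o(1)$ in $L^2$. Indeed, the moment bounds then make the alignment errors $o(1)$ in $L^4$.

### Step 3: A triple that attains (14)

Let $\theta=\alpha/(\alpha+\beta)$. Let $\chi$ be Bernoulli$(\theta)$, and let $z_a,z_b,z_c$ be standard Gaussian vectors, all independent. Set
$$\xi_a=\chi\sqrt{p_a/\theta}\;z_a,\qquad\xi_b=(1-\chi)\sqrt{p_b/(1-\theta)}\;z_b,\qquad\xi_c=\sqrt{p_c}\;z_c,$$
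$$X=\sqrt\epsilon\,(a\xi_a^T+b\xi_b^T+c\xi_c^T),\qquad U=(\chi,\xi_c),\qquad V=(U,\xi_b).$$
This triple is aligned. At $p=p^0$ it has $\delta=0$ and equality in Jensen's inequality, so $\Xi=\Xi^*$.

Its vector $2g/\epsilon$ is made of log-determinants and extends smoothly to $\epsilon=0$, where it equals $f(p)$. Consider the four equations
$$\tfrac2\epsilon(g_1,g_2,g_3)=\tau\,(8,2,10),\qquad p_a+2p_b+mp_c=3+8\lambda$$
in $(p,\tau)$. At $\epsilon=0$ they are linear, with unique solution $(p^0,1)$. By the implicit function theorem, they have solutions tending to $(p^0,1)$. Since $f_4(p^0)>10$, these satisfy $g\ge\frac\epsilon2\tau J_0$ for small $\epsilon$.

Let $\tau_\epsilon$ be the largest $\tau$ with $\frac\epsilon2\tau J_0\in\mathcal A$, and put
$$R^\epsilon=\tau_\epsilon\,(4\epsilon,\epsilon),\qquad\text{so that}\qquad J(R^\epsilon)=\tfrac\epsilon2\tau_\epsilon J_0 .$$
By (13), applied to the triple just constructed,
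$$L(J(R^\epsilon))\ge P/2+\epsilon^2\Xi^*/4-o(\epsilon^2).\tag{15}$$
Together with (11), this gives $\tau_\epsilon\to1$.

### Step 4: The pair $R^\epsilon$ is achievable

The point $J(R^\epsilon)$ lies on the boundary of the convex, downward-closed set $\mathcal A$. There is therefore a probability vector $\omega=\omega^\epsilon$ with
$$\omega\cdot g\le\omega\cdot J(R^\epsilon)\qquad\text{for all }g\in\mathcal A.\tag{16}$$
Let $\bar\omega$ be a limit point of $\omega^\epsilon$. The triples of Step 3 give $\bar\omega\cdot f(p)\le\bar\omega\cdot J_0$ for all $p\ge0$ with $p_a+2p_b+mp_c=3+8\lambda$.

Taking $p=p^0$ shows that $\bar\omega_4=0$ and that $p^0$ is an interior maximizer. Hence
$$\big(\bar\omega_2+\bar\omega_3,\ \bar\omega_2+9\bar\omega_3,\ m^2\bar\omega_1/69\big)\ \propto\ (1,2,m),$$
so $\bar\omega\propto(\lambda,\frac78,\frac18,0)$. For all small $\epsilon$, it follows that
$$\omega_2>0,\qquad\omega_3>0,\qquad\omega_1>\omega_2+\omega_3.\tag{17}$$

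Three-layer superposition coding with indirect decoding at receiver 2 [8], [21, Sec. 8.2] achieves, on any three-receiver BC, all pairs with
$$R_0<\min\{I(U;Y_3),I(V;Y_2)\},\qquad R_1<I(X;Y_1|U),$$
$$R_0+R_1<\min\{I(V;Y_2)+I(X;Y_1|V),\ I(X;Y_1)\}.$$
We have $\Gamma_2(\Sigma)-i(A_2|V)\ge g_3-g_2$. By Lemma 3, a pair $R$ is therefore achievable whenever some triple of power at most $P$ has $J(R)\le g$ and $R_0\le g_3-g_2$.

Fix a small $\epsilon$. There is a sequence of such triples with $\liminf g\ge J(R^\epsilon)$. By (16) and $\omega_2>0$, it has $g_2\to R_1^\epsilon$, and hence $\liminf(g_3-g_2)\ge R_0^\epsilon$. Thus $R^\epsilon\in\mathcal C$.

### Step 5: The pair $R^\epsilon$ lies outside $\mathcal R_n$

Suppose that, for arbitrarily small $\epsilon$, $R^\epsilon$ is a limit of pairs satisfying (4)–(7) for some $Q$ and some triple of power at most $P$. We derive a contradiction.

Absorb $Q$ into $U$ and $V$, and put $D_j=\Gamma_j(\Sigma)-i(A_j)\ge0$. The approximating pairs satisfy
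$$\begin{aligned}R_0&\le g_1-D_3,&R_0+R_1&\le g_1+g_2-D_3,\\2R_0+R_1&\le g_1+g_3-D_2-D_3,\qquad&R_0+R_1&\le g_4 .\end{aligned}\tag{18}$$
Add these with weights $\omega_1-\omega_2-\omega_3$, $\omega_2$, $\omega_3$ and $\omega_4$. By (16) and (17),
$$\omega_1D_3+\omega_3D_2\le\omega\cdot\big(J(R^\epsilon)-J(R)\big).$$
For fixed $\epsilon$, both $D_2$ and $D_3$ therefore tend to zero along the approximating sequence.

Pass to a subsequence on which $\Sigma$ converges, and apply Lemmas 1.4 and 1.2. Keeping $U$ and $V$, we can modify $X$ slightly to obtain a triple with the following property.

- If $\nu=0$, each of $h_2^TX$ and $h_3^TX$ is centered Gaussian. Here we use that $h_2,h_3$ form a basis of $\mathbb R^2$.
- If $\nu=1$, the columns of $X$ are i.i.d. centered Gaussian. Here we use that the added term makes $A_3$ positive definite.

Going far enough along the sequence, this triple has power at most $P+\epsilon^3$ and satisfies (18) at $R^\epsilon$, with the $D_j$ omitted, to within $\epsilon^3$. In both cases the moments of $\bar X$ are bounded, so Step 2 applies.

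Now let $\epsilon\to0$. Adding the first three inequalities of (18) with weights $\lambda-1$, $\frac78$ and $\frac18$ gives $L(g)\ge L(J(R^\epsilon))-O(\epsilon^3)$. Comparing (13) with (15) yields
$$\sum_e\mathbb E\,\bar X_e^TN_e\bar X_e=O(\epsilon),\qquad\Xi\ge\Xi^*-o(1).$$
Define $e\,\xi_e^T$ by projecting the columns of $\bar X_e$ onto $e$. The first estimate shows that the triples are aligned up to $o(1)$.

Every limit point $p$ satisfies
$$f_1(p)\ge8,\qquad f_1(p)+f_2(p)\ge10,\qquad f_1(p)+f_3(p)\ge18,\qquad L(f(p))\le L(J_0).$$
The same positive weights force equality throughout, so $p=p^0$. By (14),
$$\delta\to0.\tag{19}$$

*Case $\nu=0$.* Here $B_a,B_b$ are scalars. Let $\Omega=\{B_a>B_b\}$, an event determined by $U$. By (19), $(B_a,B_b)$ approaches $(1/\theta,0)$ on $\Omega$, and $B_a$ approaches zero off $\Omega$, in mean square. Since $\mathbb EB_a\to1$, we have $\Pr(\Omega)\to\theta$. As $h_2\perp c$ and $\mathbb E[\xi_a\xi_b|U]=0$,
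$$\mathbb E\big[(h_2^T\bar X)^2\,\mathbf 1_\Omega\big]=\mathbb E\big[(\tfrac19B_a+9B_b)\mathbf 1_\Omega\big]+o(1)\to\tfrac19 .$$

On the other hand, $h_2^T\bar X$ is centered Gaussian with variance $\sigma^2\to82/9$. Its density is at most $(2\pi\sigma^2)^{-1/2}$, so
$$\mathbb E\big[(h_2^T\bar X)^2\,\mathbf 1_\Omega\big]\ge\tfrac\pi6\sigma^2\Pr(\Omega)^3 .$$
For $m=65$ we have $\alpha>0.29$ and $\beta<0.59$, so $\theta>0.3$. The limit of the right side exceeds $0.12>1/9$, a contradiction.

*Case $\nu=1$.* Here $a,b,c$ form a basis. Up to $o(1)$ in $L^2$, the vectors $\xi_e$ are the coordinates of the Gaussian matrix $\bar X$ in that basis. Orthogonality of the martingale differences shows that $(\xi_a,\xi_b)$ converges in law, with bounded moments, to two independent standard Gaussian vectors. Hence $\mathbb E|\xi_a^T\xi_b|$ has a positive limit.

Given $U$, choose an orthonormal basis that diagonalizes $B_a$. Two applications of the Cauchy–Schwarz inequality give
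$$\mathbb E\big[\,|\xi_a^T\xi_b|\ \big|\ U\big]\le\sum_{k=1}^n\sqrt{(B_a)_{kk}(B_b)_{kk}}\le\sqrt{n\operatorname{tr}(B_aB_b)} .$$
By (19), the expectation of the right side tends to zero, again a contradiction.

By Lemma 2, $R^\epsilon\notin\mathcal R_n$ for all sufficiently small $\epsilon$.

### Step 6: Gaussian signaling over any number of letters

Let $\nu=0$. Consider a Gaussian choice over any number of letters that satisfies (4)–(7). For each value of $Q$, rotate the time coordinates so that $\operatorname{Cov}(h_3^TX\mid U,Q)$ is diagonal. This preserves (4)–(7) and the power.

Let $X_{(k)}$ denote column $k$. The letters of $Y_3$ are now independent given $(U,Q)$, so
$$I(X;Y_3|U,Q)=\sum_kI(X_{(k)};Y_{3k}|U,Q).$$
The terms $I(X;Y_j|Q)$ and $I(X;Y_1|U,Q)$ are at most the corresponding sums over $k$.

Let $V_k$ consist of $V$, the letters of $Y_1$ before $k$, and the letters of $Y_2$ after $k$. Telescoping gives
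$$I(X;Y_1|V,Q)-I(X;Y_2|V,Q)=\sum_k\big[I(X_{(k)};Y_{1k}|V_k,Q)-I(X_{(k)};Y_{2k}|V_k,Q)\big].$$
Use $I(U;Y_3|Q)=I(X;Y_3|Q)-I(X;Y_3|U,Q)$, and the same identity for $V$ and $Y_2$. It follows that (4)–(7) hold for the single-letter triple $(U,V_k,X_{(k)})$, with $k$ uniform and included in $Q$.

Step 5 shows that $R^\epsilon$ is not a limit of such pairs. Thus $R^\epsilon\notin\mathcal G_\infty$. ∎

## Appendix B: Proof of the Exclusions in Theorem 3

By Lemma 2, it suffices to consider pairs $(R_0',R_1')$ that satisfy (4), and (5) for $j=1,2$.

### A. Gaussian auxiliaries

Let $\hat X=\mathbb E[X|U,Q]$ and $2q=\|X-\hat X\|^2\le1/2$. Given $Q$, the difference $X-\hat X$ is independent of $U$. Revealing it to receiver 3 gives
$$I(U;Y_3|Q)\le2nC(\tfrac14-q).$$
Averaging (5) over $j=1,2$, we obtain
$$R_0'\le2C(\tfrac14-q),\qquad R_0'+R_1'\le2C(\tfrac14-q)+C(8q).$$
The first bound decreases in $q$. The second increases on $[0,1/4]$, since its derivative is at least $-1+4/3$.

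Put $\eta=R_0-2C(1/20)$, which is positive because $125/112>441/400$. If $q\ge1/5$, then $R_0'\le R_0-\eta$. If $q\le1/5$, then $R_0'+R_1'\le R_0+R_1-\eta$. Since $\eta$ does not depend on $n$, the pair $(R_0,R_1)$ is not in $\mathcal G_\infty$.

### B. Arbitrary auxiliaries

Fix $n$ and absorb $Q$ into $U$. Let $\psi=\psi_{1/4}$ and $\sigma=\psi'(R_1)\in(0,1)$. For an input law $\mu$, define
$$\varphi(\mu)=i(A_3)-\psi(R_1)-\sigma\Big[\tfrac12\big(i(A_1)+i(A_2)\big)-R_1\Big].$$
Since $A_3=\frac12(A_1/4+A_2/4)$, Lemma 1 gives
$$i(A_3)\ge\tfrac12\sum_{j=1}^2i(A_j/4)\ge\tfrac12\sum_{j=1}^2\psi(i(A_j)).\tag{20}$$
Convexity of $\psi$ now shows that $\varphi\ge0$.

We claim that no law $\mu$ has both $\varphi(\mu)=0$ and $\mathbb E\exp(\frac32|X|^2)<\infty$. Suppose one does. Strict convexity gives $i(A_1)=i(A_2)=R_1$. The equality case of the entropy power inequality then shows that each row of $X$ is Gaussian with covariance $I/5$.

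Equality in the first part of (20) makes the concave function $s\mapsto i(I+s\Delta)$ affine on $[-1,1]$, where $\Delta=\operatorname{diag}(1,-1)$. By (1), $\Phi^{1/2}\Delta\Phi^{1/2}=0$ almost surely for $\Phi=\operatorname{Cov}(X|Y_3)$. Every posterior law is equivalent to $\mu$, so $\Phi$ has the same range as $\operatorname{Cov}(X)$.

On that subspace the two rows therefore have equal norms. The centered second row is thus a fixed orthogonal transformation of the centered first row. Hence $X$ is Gaussian, and its covariance has eigenvalue $2/5$. This makes $\mathbb E\exp(\frac32|X|^2)$ infinite, proving the claim.

Let $\mu_U$ be the conditional law of $X$ given $U$. Add (4), with weight $1-\sigma$, to the two inequalities (5), each with weight $\sigma/2$. This gives
$$(R_0-R_0')+\sigma(R_1-R_1')\ge\big[2C(\tfrac14)-i(A_3)\big]+\mathbb E\,\varphi(\mu_U).$$
Both terms on the right are non-negative.

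Suppose $(R_0',R_1')\to(R_0,R_1)$. Then both terms vanish, and $\Sigma\to I/4$. By Lemmas 1.4 and 1.2, we may replace $X$ by a matrix with i.i.d. $\mathcal N(0,1/4)$ entries while keeping $\mathbb E\varphi(\mu_U)\to0$.

For this input, $B=\mathbb E\exp(\frac32|X|^2)$ is finite. By Markov's inequality, we can select conditional laws whose exponential moment is at most $2B$ and whose value of $\varphi$ tends to zero. A subsequence converges weakly, together with its second moments. Its limit has exponential moment at most $2B$, and has $\varphi=0$ by Lemma 1.2. This contradicts the claim, so $(R_0,R_1)\notin\mathcal R_n$. ∎

## References

[1] H. Romero and M. K. Varanasi, "Rate splitting, superposition coding and binning for groupcasting over the broadcast channel: A general framework," arXiv:2011.04745, 2020.

[2] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

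[3] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] N. Jindal and A. Goldsmith, "Optimal power allocation for parallel Gaussian broadcast channels with independent and common information," *Proc. IEEE ISIT*, 2004.

[5] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] R. H. Gohary and T. N. Davidson, "The capacity region of a product of two unmatched Gaussian broadcast channels with three particular messages and a common message," arXiv:0911.0660, 2009.

[7] H. Weingarten, T. Liu, S. Shamai, Y. Steinberg and P. Viswanath, "The capacity region of the degraded multiple-input multiple-output compound broadcast channel," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

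[8] C. Nair and A. El Gamal, "The capacity region of a class of three-receiver broadcast channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[9] M. Salman and M. K. Varanasi, "Capacity results for the K-user broadcast channel with two nested multicast messages," arXiv:1812.10520, 2018.

[10] C. Nair and M. Yazdanpanah, "Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets," *Proc. IEEE ISIT*, 2017.

[11] A. Padakandla and S. S. Pradhan, "Achievable rate region for three user discrete broadcast channel based on coset codes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[12] M. Huang, Y. Liu and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[13] T. Gou, S. A. Jafar and C. Wang, "On the degrees of freedom of finite state compound wireless networks," arXiv:0909.4177, 2009.

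[14] M. A. Maddah-Ali, "On the degrees of freedom of the compound MIMO broadcast channels with finite states," arXiv:0909.5006, 2009.

[15] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[16] S. Saeedi Bidokhti and G. Kramer, "Capacity bounds for diamond networks with an orthogonal broadcast channel," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] B. M. Hochwald and T. L. Marzetta, "Unitary space-time modulation for multiple-antenna communications in Rayleigh flat fading," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[18] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[19] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," arXiv:0903.1945, 2009.

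[20] G. Reeves, H. D. Pfister and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," *Proc. IEEE ISIT*, 2018.

[21] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[22] V. V. Prelov and S. Verdú, "Second-order asymptotics of mutual information," *IEEE Trans. Inf. Theory*, vol. 50, 2004.
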